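# A first-order transition in transfer learning with deep linear networks and strong priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-instance Franz–Parisi theory of transfer learning (TL), a coupling γ to pretrained weights leads from training from scratch to freezing. We ask whether the network changes continuously along the way. For linear networks with one hidden layer at zero temperature, we prove that the free energy has no kink. With two or more hidden layers we prove a first-order transition, assuming a strong Gaussian prior, low temperature, well-conditioned inputs, and tasks that are neither parallel nor orthogonal. As the coupling *increases*, the network abruptly leaves the pretrained pathway. If part of the source predictor lies outside the span of the target inputs, Langevin fine-tuning from the source weights misses this transition for a time exponential in the width. The bounds are uniform in the width, so they cover the proportional limit. Both phases, and the gap between them, persist for weakly nonlinear odd activations.

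## 1 Introduction

A common way to fine-tune a network is to penalize its distance from pretrained weights [2]. Ingrosso, Pacelli, Rotondo and Gerace [1] turned this practice into a statistical mechanics problem. A source network is drawn from its posterior and held fixed, and a target network is tied to it by springs of stiffness γ. The resulting free energy is a Franz–Parisi potential for a single dataset. They evaluated it with replicas for one hidden layer, with sample size proportional to width, and obtained learning curves that are smooth in γ.

In glasses, the Franz–Parisi construction is known for producing a first-order transition as the coupling varies [3]. This suggests two questions about TL: (i) *can the target network jump as γ varies?* (ii) *does fine-tuning from the source weights reach the state that the free energy describes?*

To our knowledge, neither has been studied. Bayesian deep linear networks have been solved for a single task [4, 5]. TL has been analysed at infinite width [6] and for deep linear networks under gradient flow [7, 8]. Transitions driven by task similarity or load are known in perceptrons [9] and in a Franz–Parisi model of continual learning [10].

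The closest result is due to Ziyin and Ueda [11], with recent developments in [12, 13]. They showed that increasing weight decay drives the loss minimizer to the zero network, continuously with one hidden layer and discontinuously with more. In that transition, one of the two phases learns nothing.

Here we find the same depth threshold for a transition between two phases that both fit the target data, exactly so at zero temperature. They differ in the route that the signal takes through the network. The transition occurs in the full Gibbs measure, at a prior strength independent of the width, and its proof uses no replica ansatz.

## 2 The Franz–Parisi measure of a deep linear network

We use the deep model of [1, Appendix D], with one prior precision λ in all layers. There are $L$ hidden layers of width $N\ge3$, the input dimension is $N_0$, and the target task has $P$ examples. We divide the weights by $\sqrt N$ and the design matrix by $\sqrt{N_0}$. The weights $\vartheta=(w_1,\dots,w_L,v)$ then have an i.i.d. $\mathcal N(0,1/(\lambda N))$ prior. The features are $\Phi_0=\sqrt NX^T$ and $\Phi_l=\sigma(w_l\Phi_{l-1})$, and the loss is $\mathcal L=\frac12|y-\Phi_L^Tv|^2$. Given source weights $\vartheta^s$, the target measure is proportional to

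$$\exp\Big(-\beta\mathcal L-\frac{\lambda N}2|\vartheta|^2-\frac{\gamma N}2\sum_{l=1}^L|w_l-w_l^s|^2\Big).$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the operator norm, maximized over layers when applied to $\vartheta$.

Until Section 3.3, σ is the identity. Define the back-propagated readouts $u_L=v$ and $u_{l-1}=w_l^Tu_l$, so that $u_0$ is the predictor. We take $X$ of full row rank. Let Π project on its row space, let $\Sigma=X^TX$, and let $\theta=X^+y/\sqrt N$ be the minimum-norm interpolant. With

$$c=\frac{\gamma}{\lambda+\gamma}\in(0,1),\qquad \tau=\frac\lambda\beta,$$

the target measure is $\mathbb P_c\propto e^{-\lambda NE_c/2}$, where

$$E_c=|v|^2+\frac1{1-c}\sum_l|w_l-cw_l^s|^2+\frac1\tau(u_0-\theta)^T\Sigma(u_0-\theta).\tag{1}$$

The first two terms define a Gaussian *coupled prior*. At $\tau=0$ we condition it on $\Pi u_0=\theta$.

Let $Z_c$ be the evidence of the target labels under the coupled prior, and put $f_N(c)=N^{-1}\log Z_c$. Up to a Gaussian normalization that is smooth in γ, this is the quantity averaged over the source in [1]. We keep the source sample fixed.

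### 2.1 Effective energy for strong priors

Put $e_l=u_l^s/|u_l^s|$ for $0\le l\le L$. These directions form the *pretrained pathway*. The source enters through

$$a=|u_0^s|^{1/(L+1)},\qquad k=|\Pi e_0|,\qquad\kappa=\frac{\theta\cdot e_0}{k|\theta|}.$$

Thus $k$ measures how much of the source predictor is visible on the target inputs, and κ is the cosine between the two tasks there. Let $\bar\vartheta$ have weights $\bar w_l=ae_le_{l-1}^T$ and $\bar v=ae_L$. We call the source *δ-balanced* if $\|\vartheta^s-\bar\vartheta\|\le\delta$. Fix a constant $K>2$.

**Lemma 1.** *For each $\delta>0$ there is $\xi>0$ such that the following holds for all large λ, uniformly in $N$ and $N_0\le KN$. Draw the source from its posterior, for any data and temperature. Conditionally on any value of $u_0^s$ with $a\in[1/K,K]$, it is δ-balanced with probability at least $1-e^{-\xi\lambda N}$.*

Our assumption on the tasks is the following.

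**(A)** $P\le N_0\le KN$. The eigenvalues of $XX^T$, $|\theta|$ and $a$ lie in $[1/K,K]$. Moreover $k\ge1/K$ and $1/K\le\kappa\le1-1/K$.

Negative κ is covered by flipping the source readout. For well-conditioned source data, large λ and small τ, the vector $u_0^s$ is close to the source interpolant (Appendix B.5). Then (A) is a condition on the two datasets alone.

The order parameters $Q=(r,m)$ are the layer gains and the overlaps with the pretrained pathway:

$$r_1=\frac{|\theta|}{|u_1|},\qquad r_l=\frac{|u_{l-1}|}{|u_l|}\quad(2\le l\le L),\qquad m_l=\frac{u_l\cdot e_l}{|u_l|}\quad(1\le l\le L).$$

They determine the readout norm ρ and a *transfer coefficient* ω:

$$\rho=|v|=\frac{|\theta|}{r_1\cdots r_L},\qquad\omega=\frac{c|\theta|m_1}{a^Lr_1}.$$

Integrating out the weights leads to the effective energy

$$J_c(Q)=\rho^2+\frac1{1-c}\sum_{l=1}^L\big(r_l^2-2b_lr_lm_lm_{l-1}+b_l^2m_l^2\big)\tag{2}$$

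on $(0,\infty)^L\times[-1,1]^L$. Here $m_0=\kappa$, $b_1=kb$, and $b_l=b:=ca$ for $l\ge2$.

**Lemma 2.** *Let $L\ge2$, $a,|\theta|>0$, $0<k\le1$ and $0<\kappa<1$. On the set $m=\mathbf 1$, the energy $J_c$ has a unique minimizer $Q_+(c)$. It is a strict local minimizer of $J_c$ for every $c$. There is $c_*\in(0,1)$, continuous in $(a,|\theta|,k,\kappa)$, such that $Q_+(c)$ is*

- *the only global minimizer for $c<c_*$;*
- *one of at least two global minimizers for $c=c_*$;*
- *not a global minimizer for $c>c_*$.*

*Every global minimizer other than $Q_+(c)$ has $m_L<1$, $\rho>\rho_+(c)$ and $\omega<\omega_+(c)$, where $\rho_+$ and $\omega_+$ are the values at $Q_+$.*

## 3 From reuse to bypass

Fix any compact interval $\mathcal I\subset(0,1)$ whose interior contains all values of $c_*$ allowed by (A). Constants may depend on $L$, $K$ and $\mathcal I$, but never on $N$. For $0<\varepsilon<\eta$, define the disjoint *reuse* and *bypass* sets

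$$\mathcal R_c=\{|Q-Q_+(c)|\le\varepsilon\},$$

$$\mathcal B_c=\{m_L\le1-\eta,\ \ \rho\ge\rho_+(c)+\eta,\ \ \omega\le\omega_+(c)-\eta\}.$$

**Theorem 1.** *Let $L\ge2$. There is $\eta>0$ such that every $\varepsilon\in(0,\eta)$ admits $\delta,\xi>0$ with the following property. Suppose that (A) holds, the source is δ-balanced, $\lambda\ge1/\delta$ and $0\le\tau\le\delta$. Then there is $\hat c$ with $|\hat c-c_*|\le\varepsilon$ such that, for $c\in\mathcal I$:*

1. $\mathbb P_c(\mathcal R_c\cup\mathcal B_c)\ge1-e^{-\xi\lambda N}$;
2. $\mathbb P_c(\mathcal R_c)\ge1-2e^{-\xi\lambda N(\hat c-c)}$ *if* $c\le\hat c$, *and* $\mathbb P_c(\mathcal B_c)\ge1-2e^{-\xi\lambda N(c-\hat c)}$ *if* $c\ge\hat c$;
3. *for* $0<h\le\eta$,

$$f_N(\hat c+h)+f_N(\hat c-h)-2f_N(\hat c)\ge\eta\lambda h-3/N.\tag{3}$$

The order parameters therefore jump within a window of width $O(1/(\lambda N))$, and the free energy develops a kink.

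The jump is visible in the predictions. Appendix B.5 shows that a typical sample has

$$u_0=\theta+\omega\,(1-\Pi)u_0^s+o(1)\qquad\text{as }\delta\to0.\tag{4}$$

So ω measures how much of the source predictor is copied into directions that the target data leave undetermined. To leading order a squared test loss is a quadratic polynomial in ω. It jumps unless this polynomial takes equal values in the two phases.

The direction of the jump has a simple explanation. To reuse the pathway, the first layer must erase the part of the source feature that conflicts with the target labels, at a cost of order $(1-c)^{-1}$. A new pathway can share its gain with the uncoupled readout, and costs only order $(1-c)^{-L/(L+1)}$. Stiff springs therefore favour leaving the pretrained weights in place and routing around them. The overlaps interact through adjustable gains, much as spins interact through lattice strain in the first-order magnets of Bean and Rodbell [14].

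As an illustration, (2) can be minimized by hand in the boundary case $L=2$, $k=1$, $\kappa=0$, $|\theta|=a^3$. The competing states are $m=0$ and $m=\pm\mathbf 1$. In units of $a^2(1-c)^{-2/3}$, their energies are $3$ and $t^{-2}+2t^4$, where $t^{-1}-t^2=c(1-c)^{-1/6}$. They cross at $t^2=(\sqrt3-1)/2$, that is, at $\gamma\approx8.1\lambda$. There $|v|^2$ jumps by a factor $1/t\approx1.65$.

### 3.1 One hidden layer vs. several

At zero temperature, depth is necessary for the transition, whatever the strength of the prior.

**Theorem 2.** *Let $L=1$, $\tau=0$ and $\lambda>0$, and let $\mathcal I\subset(0,1)$ be any compact interval. Suppose that $P\le KN$, $\|w_1^s\|\le K$ and $1/K\le|\theta|\le K$. For large $N$ and $c\pm h\in\mathcal I$,*

$$|f_N(c+h)+f_N(c-h)-2f_N(c)|\le C\,(h^2+N^{-1/4}),$$

*where $C$ depends only on $K$, λ and $\mathcal I$.*

In contrast with (3), every limiting free energy has a Lipschitz derivative. No balance of the source weights is required.

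### 3.2 Fine-tuning vs. equilibrium

Up to a change of time unit, the continuous-time version of the training algorithm in [1] is

$$d\vartheta=-\tfrac12\nabla E_c\,dt+\sqrt{2/(\lambda N)}\,dB,\tag{5}$$

with stationary law $\mathbb P_c$. We start it at the source network, readout included.

**Theorem 3.** *Let $L\ge2$ and $\varepsilon\in(0,\eta)$. For every sufficiently small $\tau>0$ there are $\delta>0$ and $t_0<\infty$ with the following property. Suppose that (A) holds, $k\le1-1/K$, the source is δ-balanced and $\lambda\ge1/\delta$. For each $c\in\mathcal I$, with probability at least $1-e^{-N}$, the solution of (5) lies in $\mathcal R_c$ at all times $t_0\le t\le e^N$.*

For $c\ge c_*+2\varepsilon$, Theorem 1 places almost all equilibrium mass in $\mathcal B_c$. Throughout this time range, the fine-tuned network is then at total variation distance nearly one from the Franz–Parisi measure. Its transfer coefficient is strictly larger than the equilibrium one.

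### 3.3 Weakly nonlinear networks

Now give both networks the activation $\sigma(h)=h+\nu g(h)$, with $g$ odd and 1-Lipschitz, and the same λ and τ. Assume that the source data satisfy $P_s\le KN$, $\|X_s\|\le K$ and $|y_s|^2\le KN$. The vectors $u_l$, and everything derived from them, are defined by the same matrix products as before.

**Theorem 4.** *Let $L\ge2$ and $\varepsilon\in(0,\eta)$. For every sufficiently small $\tau>0$ there are $\nu_0,\lambda_0,\xi>0$ with the following property. Let $|\nu|\le\nu_0$, $\lambda\ge\lambda_0$ and $c\in\mathcal I$. Outside an event of source-posterior probability $e^{-\xi\lambda N}$, assumption (A) implies*

$$\mathbb P_c(\mathcal R_c\cup\mathcal B_c)\ge1-e^{-\xi\lambda N}.$$

*The same bound holds for $\mathcal R_c$ alone if $c\le c_*-\varepsilon$, and for $\mathcal B_c$ alone if $c\ge c_*+\varepsilon$.*

The readout overlap still passes from one phase to the other while avoiding an interval of values. For $\nu\ne0$ we do not prove the $1/N$ window or the kink.

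## 4 Discussion and Conclusions

Under strong priors and at low temperature, the Franz–Parisi theory of TL changes qualitatively at the second hidden layer. Its effective energy has competing minima, and the branch that is correct at weak coupling stays locally stable after it ceases to be global. Continuing a saddle point in γ can therefore give the wrong equilibrium. A Langevin simulation started from the source can agree with that continuation, because it is trapped on the same branch.

Our thresholds on λ, τ and ν are not explicit. We have not determined where the transition ends as the prior weakens, or what happens as $\gamma\to\infty$ at fixed λ and τ. The case of strongly nonlinear activations, including the error function used in [1], remains open.

# Appendix

## A Setting and notation

The letter $C$ denotes constants depending on $L$, $K$ and $\mathcal I$, and also on λ in Appendix C. Constants $C_\tau$ may depend on τ as well. In Appendix B, $o(1)$ tends to zero with δ. It does so uniformly in $N$, $c\in\mathcal I$, $\tau\le\delta$, $\lambda\ge1/\delta$, and in all data and δ-balanced sources satisfying (A).

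We use two standard facts [15]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The operator norm of an $n\times p$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{n+p}$ pairs of unit vectors.

## B Transfer learning in a deep linear network

### B.1 The source posterior: proof of Lemma 1

We drop the superscript $s$. The likelihood depends only on $u_0$, so the posterior and the prior have the same conditional law given $u_0$.

Put $t_l=|u_{l-1}|^2/|u_l|^2$ for $l\le L$ and $t_{L+1}=|v|^2$, so that $\prod_lt_l=a^{2L+2}$. Under the prior, $u_{l-1}$ given $u_l$ is centred Gaussian with variance $|u_l|^2/(\lambda N)$ per coordinate. Hence $(\log t_2,\dots,\log t_{L+1})$ has conditional density proportional to

$$t_1^{(N_0-N)/2}\exp\Big(-\frac{\lambda N}2\sum_{l=1}^{L+1}t_l\Big).\tag{6}$$

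The sum is coercive in these variables. By the AM–GM inequality, its only minimum is at $t_l\equiv a^2$. The logarithm of the prefactor is at most $CN(1+\sum_lt_l)$ in absolute value. For large λ, any fixed neighbourhood of the minimum therefore has probability at least $1-e^{-\xi\lambda N}$.

Given the vectors $u_l$, Gaussian conditioning gives

$$w_l=\sqrt{t_l}\,e_le_{l-1}^T+(1-e_le_l^T)\,G_l/\sqrt{\lambda N},$$

with independent standard Gaussian matrices $G_l$. For large λ, the last term has norm at most $\delta/2$ outside an event of probability $e^{-\xi\lambda N}$. A union bound, with a smaller ξ, completes the proof. ∎

### B.2 Integrating the weights

Under the coupled prior, $u_{l-1}$ given $u_l$ is Gaussian with mean $c\,w_l^{sT}u_l$ and variance $(1-c)|u_l|^2/(\lambda N)$ per coordinate. On the range of Π define

$$z=\theta-c\,\Pi w_1^{sT}u_1,\qquad\Gamma=(1-c)|u_1|^2+\tau\Sigma^+.$$

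Up to a factor independent of $c$, which we drop,

$$Z_c=\Big(\frac{\lambda N}{2\pi}\Big)^{LN/2}\int\frac{e^{-\lambda NH_c/2}\,du_1\cdots du_L}{\sqrt{\det\Gamma}\,\prod_{l\ge2}\big((1-c)|u_l|^2\big)^{N/2}},\tag{7}$$

$$H_c=|u_L|^2+\sum_{l\ge2}\frac{|u_{l-1}-c\,w_l^{sT}u_l|^2}{(1-c)|u_l|^2}+z^T\Gamma^{-1}z.\tag{8}$$

For $\vartheta^s=\bar\vartheta$ and $\tau=0$, expanding the squares gives $H_c=J_c(Q)$.

Write $Z_c(U)$ for (7) restricted to $Q\in U$. Let $\Omega=\{\rho\le R,\ r_l\le R\text{ for all }l\}$, with $R$ a large constant. This set is compact and convex. Each summand in (2) is at least $(r_l-b_l)_+^2$, so we may assume that the interior of Ω contains $Q_+(c)$ and $\{J_c\le\min J_c+1\}$.

**Lemma 3.** *For $U\subset\Omega$,*

$$Z_c(U)=C_N\int_{Q\in U}e^{-\frac{\lambda N}2(J_c(Q)+\mathcal E_c)}\,dr\,d\hat u,\qquad|\mathcal E_c|+|\partial_c\mathcal E_c|=o(1).\tag{9}$$

*Here $d\hat u$ is the uniform probability measure on the directions of $u_1,\dots,u_L$, and $C_N\ge1$ does not depend on $c$ or $U$. If $U$ contains a relative ball of fixed radius about a global minimizer, then*

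$$\tfrac2{\lambda N}\log\big(Z_c(U)/C_N\big)=-\min J_c+o(1).\tag{10}$$

*For fixed $\varepsilon_1\in(0,1)$ and small δ,*

$$\mathbb P_c(J_c>\min J_c+\varepsilon_1)\le e^{-\varepsilon_1\lambda N/4}.\tag{11}$$

*Proof.* Use polar coordinates in (7), with $C_N=(\lambda N/2\pi)^{LN/2}|S^{N-1}|^L$. This is at least one for $\lambda\ge1$. On Ω, both $H_c-J_c$ and its $c$-derivative are $O(\delta+\tau)$. The logarithms of the remaining factors, and their $c$-derivatives, are $O(N)$. This gives (9).

Under $d\hat u$, the $m_l$ are independent with density proportional to $(1-m^2)^{(N-3)/2}$. A relative ball of fixed radius thus has mass at least $e^{-O(N)}$, even at the boundary. This gives (10).

For (11), it remains to show that $Z_c(\Omega^c)\le e^{-M\lambda N}$ for any prescribed $M$, once $R$ is large and δ is small. The integral (7) is the coupled-prior expectation of

$$\ell(u_1)=(\det\Gamma)^{-1/2}e^{-\lambda Nz^T\Gamma^{-1}z/2}.$$

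The eigenvalues of Γ lie in $[d/K,Kd]$, where $d=(1-c)|u_1|^2+\tau$. If $|u_1|$ is below a small constant, then $|z|\ge1/(2K)$, and so

$$\ell\le(K/d)^{P/2}e^{-\lambda N/(8K^3d)}.$$

Otherwise $d\ge1/C$. Hence $\ell\le e^{CN}$ everywhere, and $\ell\le e^{-2M\lambda N}$ on $\{r_1>R\}$.

Finally, under the coupled prior, each of $\rho,r_2,\dots,r_L$ is stochastically bounded by $C+\sqrt{\chi_N^2/(\lambda N)}$. The probability that one of them exceeds a large $R$ is at most $e^{-(2M+C)\lambda N}$. ∎

### B.3 Saddle-point equations: proof of Lemma 2

**Gains.** Global minimizers exist by coercivity. For fixed $m$, $J_c$ is strongly convex in $r$, because $\prod_lr_l^{-2}$ is convex. Its minimizer in $r$ satisfies

$$r_l^2-b_lm_lm_{l-1}\,r_l=(1-c)\rho^2,\qquad\rho\prod_lr_l=|\theta|.\tag{12}$$

In particular $r_l>b_lm_lm_{l-1}$. We also have

$$\tfrac{1-c}2\,\partial_{m_l}J_c=b_l^2m_l-b_lr_lm_{l-1}-b\,r_{l+1}m_{l+1},\tag{13}$$

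where the last term is absent for $l=L$.

**Positivity.** Replacing every $m_l$ by $|m_l|$ does not increase $J_c$. It strictly decreases $J_c$ if some product $m_lm_{l-1}$ is negative. At a nonnegative minimizer, (13) excludes $m_l=0$ whenever $m_{l-1}>0$. Since $m_0=\kappa>0$, all global minimizers have positive overlaps.

**Comparison with $Q_+$.** The positive root $r_l$ of (12) increases strictly with ρ and with $m_lm_{l-1}$. The product constraint therefore forces $\rho>\rho_+$ for every positive $m\ne\mathbf 1$. Next, $x=r_1/m_1$ solves

$$x^2-b_1\kappa x=(1-c)\rho^2/m_1^2.$$

Hence $x$ is larger than at $Q_+$, which means $\omega<\omega_+$.

**Stability of $Q_+$.** Suppose that a minimizer has $m_{l+1}=1$, where $1\le l<L$. Then $b\,r_{l+1}>b^2m_l\ge b_l^2m_l$. So (13) is negative, and $m_l=1$. Thus $m_L=1$ implies $Q=Q_+$.

At $Q_+$, the same inequality makes (13) negative for $l<L$. For $l=L$ it equals $b(b-r_L)<0$. This is where $L\ge2$ is used. Raising the overlaps to one and then using convexity in $r$, we obtain near $Q_+$

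$$J_c(Q)-J_c(Q_+)\ge C^{-1}\Big(\sum_l(1-m_l)+|r-r_+|^2\Big).\tag{14}$$

This holds locally uniformly in all parameters. In particular, other global minimizers cannot accumulate at $Q_+$ as the parameters vary.

**Weak coupling.** As $c\to0$, all minimizers have $r_l\to|\theta|^{1/(L+1)}$, so $r_l>b$ for small $c$. Suppose $m_L<1$. Then (13) vanishes at $l=L$, giving $m_L=r_Lm_{L-1}/b>m_{L-1}$. So $m_{L-1}<1$, and (13) vanishes at $l=L-1$ too. This gives $b^2m_{L-1}\ge b\,r_Lm_L>b^2m_L$, a contradiction. Hence $Q_+$ is the only global minimizer.

**Strong coupling.** The first summand of (2) gives

$$J_c(Q_+)\ge\frac{b_1^2(1-\kappa^2)}{1-c}.$$

The point $m=0$, $r_l=(1-c)^{1/(2L+2)}$ has energy $O((1-c)^{-L/(L+1)})$. So $Q_+$ is not a global minimizer for $c$ near one.

**Slopes.** Differentiating (2) at fixed $Q$ and using (12), we find

$$\partial_cJ_c=\frac{J_c-\rho^2}{1-c}+\frac2c\big(J_c-(L+1)\rho^2\big).$$

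Since $\rho>\rho_+$, whenever $Q_+$ and $Q\ne Q_+$ are both global minimizers we have

$$\partial_cJ_c(Q)<\partial_cJ_c(Q_+).\tag{15}$$

**A single crossing.** Let $S$ be the set of $c$ for which $Q_+(c)$ is a global minimizer. It is closed in $(0,1)$. Take $c_0\in S$, and suppose that there are global minimizers $Q_n\ne Q_+(c_n)$ at couplings $c_n\uparrow c_0$. By (14), a subsequence converges to a global minimizer $Q\ne Q_+(c_0)$. Minimality at both couplings gives

$$J_{c_0}(Q_n)-J_{c_n}(Q_n)\ge J_{c_0}(Q_+(c_0))-J_{c_n}(Q_+(c_0)).$$

Dividing by $c_0-c_n$ and taking the limit contradicts (15). So $S$ contains a left neighbourhood of each of its points, and $S=(0,c_*]$ with $0<c_*<1$.

A second minimizer at some $c<c_*$ would beat $Q_+$ just above $c$, by (15), which is impossible. Minimizers at $c\downarrow c_*$ have a limit point, and it differs from $Q_+(c_*)$ by (14).

Finally, "$Q_+$ is the only minimizer" and "$Q_+$ is not a minimizer" are both open conditions on the parameters. Hence $c_*$ is continuous. ∎

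### B.4 Proof of Theorem 1

Assumption (A) confines $(a,|\theta|,k,\kappa)$ to a compact set. The choices below remain valid under small changes of these parameters, so a finite cover makes all constants uniform.

By Lemma 2, (14) and compactness, we can choose η so that every global minimizer other than $Q_+(c)$ satisfies the inequalities defining $\mathcal B_c$ with $2\eta$ in place of η.

Choose small disjoint relatively open sets $U_+,U_-\subset\Omega$. The first contains $Q_+(c_*)$, and the second contains all other minimizers at $c_*$. On a small interval $W=[c_*-h_0,c_*+h_0]\subset\mathcal I$, the point $Q_+(c)$ stays in $U_+$ and all other minimizers stay in $U_-$. By (15), after shrinking these sets and η, we have $2\eta\le h_0$ and

$$\inf_{W\times U_+}\partial_cJ_c\ \ge\ \sup_{W\times U_-}\partial_cJ_c+3\eta.\tag{16}$$

For small δ, the same inequality holds for $J_c+\mathcal E_c$ with $2\eta$ in place of $3\eta$. Define

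$$D(c)=\frac2{\lambda N}\log\frac{Z_c(U_-)}{Z_c(U_+)}.$$

Then (9) gives $D'\ge2\eta$ on $W$, and (10) gives $D(c_*)=o(1)$. So $D$ has a unique zero $\hat c=c_*+o(1)$ in $W$.

Given ε, choose $\varepsilon_1$ so small that $\{J_c\le\min J_c+\varepsilon_1\}$ is contained in

- $\mathcal R_c$, for $c$ to the left of $W$;
- $(U_+\cap\mathcal R_c)\cup(U_-\cap\mathcal B_c)$, for $c\in W$;
- $\mathcal B_c$, for $c$ to the right of $W$.

Then (11) proves part 1, and part 2 outside $W$. Inside $W$, the bound on $D'$ shows that the disfavoured set $U_\pm$ has probability at most $e^{-\eta\lambda N|c-\hat c|}$. This completes part 2.

At $\hat c$, each of $U_\pm$ has probability at least $1/3$. The left side of (3) is therefore at least

$$\frac1N\log\frac{Z_{\hat c+h}(U_-)}{Z_{\hat c}(U_-)}+\frac1N\log\frac{Z_{\hat c-h}(U_+)}{Z_{\hat c}(U_+)}-\frac{2\log3}N.$$

By (9) and (16), this is at least $\eta\lambda h-3/N$. ∎

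### B.5 The predictor

Given $u_1$, the predictor $u_0$ is Gaussian under $\mathbb P_c$, with mean

$$c\,w_1^{sT}u_1+(1-c)|u_1|^2\Gamma^{-1}z$$

and covariance at most $|u_1|^2/(\lambda N)$ times the identity. On Ω, the mean is $\theta+\omega(1-\Pi)u_0^s+o(1)$. Since $N_0\le KN$, for large λ the fluctuation exceeds any fixed tolerance with probability at most $e^{-\xi\lambda N}$. This proves (4).

This argument and Lemma 3 also hold at $c=0$, where no source is needed. Apply them to source data obeying the size, conditioning and norm bounds in (A). They give $u_0^s=X_s^+y_s/\sqrt N+o(1)$ outside an event of exponentially small probability.

## C One hidden layer: proof of Theorem 2

Put $A=\Pi w_1^{sT}$, $\alpha=P/N$, $\mu=\lambda/(1-c)$ and $q=|v|^2$. Up to a factor independent of $c$, (7) equals $\mu^{P/2}\int e^{-NF(q)/2}\,dq/q$, where

$$F(q)=\lambda q+(\alpha-1)\log q-\frac2N\log\int e^{-\frac{N\mu}2|\theta/\sqrt q-cA\hat v|^2}\,d\hat v.$$

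The last term, with its sign, lies between $\mu(|\theta|/\sqrt q-K)_+^2$ and $\mu(|\theta|/\sqrt q+K)^2$. So there is a fixed compact interval $V\subset(0,\infty)$ such that $F\ge F(1)+1+|\log q|$ outside its interior. On $V$, $F$ is uniformly Lipschitz. Hence

$$f_N(c)=\text{const}+\tfrac\alpha2\log\mu-\tfrac12\min_VF+O(N^{-1}\log N).\tag{17}$$

### C.1 Integrating the readout direction

We use the classical Lagrange multiplier method for spherical integrals (see [16]), with an error uniform in $A$. For $\zeta>-\lambda_{\min}(A^TA)$, define

$$\Theta(\zeta)=\min_x\big(|\theta-Ax|^2+\zeta|x|^2\big),\qquad\Lambda(\zeta)=\tfrac1N\log\det(A^TA+\zeta),$$

$$\Psi=\lambda q+(\alpha-1)\log q+\frac{\mu\Theta(\zeta)}q-\mu c^2\zeta+\Lambda(\zeta)+\log(\mu c^2)+1.$$

Consider the Gaussian vector $x\in\mathbb R^N$ with density proportional to

$$\exp\Big(-\tfrac{N\mu}2\big[\,|\theta/\sqrt q-cAx|^2+c^2\zeta(|x|^2-1)\big]\Big).$$

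The equation $\partial_\zeta\Psi=0$ says that $\mathbb E|x|^2=1$. This expectation decreases from infinity to zero as ζ increases. So there is a unique solution, and it is bounded uniformly for $q\in V$.

At this ζ, we claim that the shell $\big||x|^2-1\big|\le4N^{-1/4}$ has probability at least $e^{-C\sqrt N\log N}$. In the eigenbasis of $A^TA$, the coordinates $x_i$ are independent.

- At most $\sqrt N$ coordinates have variance above $N^{-1/2}$. Each satisfies $|x_i^2-\mathbb Ex_i^2|\le1/N$ with probability at least $1/(CN)$, because $(\mathbb Ex_i^2)^{1/2}\le1$ is within one standard deviation of $|\mathbb Ex_i|$.
- The sum of the remaining squares has variance at most $4N^{-1/2}$. It is within $3N^{-1/4}$ of its mean with probability at least $5/9$.

This proves the claim. The shell has volume $(2\pi e/N)^{N/2}e^{O(N^{3/4})}$, and projecting it onto the sphere changes the exponent by $O(N^{3/4})$. Evaluating the full Gaussian integral now gives, uniformly on $V$,

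$$F(q)=\max_\zeta\Psi+O(N^{-1/4}).\tag{18}$$

### C.2 The saddle point is nondegenerate

Since Θ is concave, $\partial_\zeta^2\Psi\le\Lambda''\le-1/C$ for bounded ζ. For the other variable we choose a coordinate $s$ according to the load.

- If $P<N$, then $\zeta>0$ and $\Theta\ge0$. With $s=\log q$ we get $\partial_s^2\Psi\ge\lambda q$.
- If $P\ge N$, then with $s=1/q$ we get $\partial_s^2\Psi\ge2\lambda q^3$.

For large $N$, (18) places the minimum of $\max_\zeta\Psi$ in the interior of $V$. It is a unique saddle point. Its Hessian $\mathsf H$ in $(s,\zeta)$ satisfies $(x,-y)\cdot\mathsf H(x,y)\ge(x^2+y^2)/C$ for all real $x,y$. So $\|\mathsf H^{-1}\|\le C$, and the saddle is smooth in $c$.

The saddle-point equations give $0\le\Theta'\le c^2q$ and $\mu\Theta=\lambda q^2+(\alpha-1)q$. Therefore $\partial_c^2\Psi$ and $p=(\partial_c\partial_s\Psi,\partial_c\partial_\zeta\Psi)$ are bounded there. The saddle value has second derivative $\partial_c^2\Psi-p^T\mathsf H^{-1}p$, which is bounded. Together with (17) and (18), this proves the theorem. ∎

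## D Langevin dynamics: proof of Theorem 3

Let $\bar E$ be (1) with $\bar\vartheta$ in place of $\vartheta^s$. We first study the flow $\dot\vartheta=-\frac12\nabla\bar E$ from $\bar\vartheta$, and then add the noise.

### D.1 The noiseless flow

The flow preserves the form $w_1=e_1p^T$, $w_l=r_le_le_{l-1}^T$ for $l\ge2$, and $v=\rho e_L$. With $x=\rho\prod_{l\ge2}r_l$,

$$\bar E=\rho^2+\frac{|p-be_0|^2+\sum_{l\ge2}(r_l-b)^2}{1-c}+\frac{(xp-\theta)^T\Sigma(xp-\theta)}\tau.$$

Initially $\bar E\le C/\tau$. The flow of the last term conserves $r_l^2-|p|^2$, $\rho^2-|p|^2$ and $|(1-\Pi)p|^2$, as in [17]. The first two start at zero, and the third starts at $d=(1-k^2)a^2\ge K^{-3}$.

Stop the flow when one of these quantities has changed by $d/4$. Until then, $r_l$ and ρ are bounded below, so $x\ge1/C$. The energy bound gives $|x\Pi p|\le C$, so all variables are bounded above. The monitored quantities are driven only by the regularizer, and so change at rate at most $C$. The stopping time is thus at least $1/C$, independently of τ.

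Before that time, the gradient in $p$ gives $|\nabla\bar E|^2\ge\bar E/(C\tau)$ whenever $\bar E\ge M$. Here $M$ is a large constant independent of τ. The energy therefore falls below $M$ within time $C\tau\log(1/\tau)$, which precedes the stopping time for small τ.

From then on, all variables are bounded and $|x\Pi p-\theta|^2\le KM\tau$. Hence $x$, $r_l$ and ρ stay positive and bounded below. After enlarging Ω, independently of τ, the flow remains in $\Omega\cap\{m=\mathbf 1\}$.

### D.2 A trap of dimension-free size

Fix $u=(u_1,\dots,u_L)$ and minimize $\bar E$ over the compatible weights. The minimizer $\vartheta(u)$ has $v=u_L$ and

$$w_1=c\bar w_1+(1-c)u_1z^T\Gamma^{-1},\qquad w_l=c\bar w_l+\frac{u_l(u_{l-1}-c\bar w_l^Tu_l)^T}{|u_l|^2}\quad(l\ge2).$$

It is uniformly Lipschitz in $u$ for $Q\in\Omega$. The minimum value is (8) with source $\bar\vartheta$, which is a function $J_c^\tau(Q)$ of the order parameters. Moreover,

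$$\bar E(\vartheta)\ge J_c^\tau(Q)+|\vartheta-\vartheta(u)|^2.\tag{19}$$

We have $J_c^\tau-J_c=O(\tau)$ in $C^2(\Omega)$. So $J_c^\tau(\cdot,\mathbf 1)$ is strongly convex, with minimizer $r^\tau=r_++O(\tau)$, and (14) holds for $J_c^\tau$ about $(r^\tau,\mathbf 1)$. Take τ so small that $|r^\tau-r_+|\le\varepsilon/2$. Let $u^*$ and $\vartheta^*=\vartheta(u^*)$ be the corresponding vectors and weights.

The right side of (14) dominates $|u-u^*|^2/C$. By (19), near $\vartheta^*$,

$$\bar E(\vartheta)-\bar E(\vartheta^*)\ge|\vartheta-\vartheta^*|^2/C.$$

So the Hessian of $\bar E$ at $\vartheta^*$ is at least $1/C$ in the full weight space. The third derivative is bounded by $C/\tau$ on the unit ball about $\vartheta^*$. Hence $\bar E$ is strongly convex on a ball of radius $1/C_\tau$.

Along the flow of D.1,

$$\bar E=J_c^\tau(r,\mathbf 1)+(p-p(r))^T\big[(1-c)^{-1}+x^2\Sigma/\tau\big](p-p(r)),$$

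where $p(r)$ is the optimal $p$. The gradient in $p$ controls $|p-p(r)|$. The remaining gradient differs from that of $J_c^\tau(\cdot,\mathbf 1)$ by at most $C_\tau|p-p(r)|$. Therefore $|\nabla\bar E|\ge|\vartheta-\vartheta^*|/C_\tau$. Since $0\le\bar E\le M$ and $\bar E$ decreases at rate $\frac12|\nabla\bar E|^2$, the flow enters any prescribed ball about $\vartheta^*$ within a time $t_0$ independent of $N$.

### D.3 Adding the noise

The noise is large in Frobenius norm but small in operator norm, so we subtract it. Let $n(0)=\vartheta^s-\bar\vartheta$ and

$$dn_l=-\frac{n_l-c(w_l^s-\bar w_l)}{1-c}\,dt+\sqrt{\tfrac2{\lambda N}}\,dB_l,\qquad dn_v=-n_v\,dt+\sqrt{\tfrac2{\lambda N}}\,dB_v.$$

The mean of $n$ has operator norm at most δ. Testing a block of its centred part against two unit vectors gives a scalar Ornstein–Uhlenbeck process. On a unit time interval, that process exceeds $x$ in absolute value with probability at most $4e^{-\lambda Nx^2/C}$. A union bound over the nets and over $\lceil e^N\rceil$ intervals gives

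$$\sup_{t\le e^N}\|n(t)\|\le\delta+C\lambda^{-1/2}$$

with probability at least $1-e^{-N}$.

Each block of the gradient of the data term is an outer product of two vectors, or a single vector for the readout. These vectors are Lipschitz in the weights for the operator norm, on bounded sets. So, while it stays bounded, $\chi=\vartheta-n$ obeys

$$\dot\chi=-\tfrac12\nabla\bar E(\chi)+e(t),\qquad|e(t)|\le C_\tau\|n(t)\|,\qquad\chi(0)=\bar\vartheta.$$

For small δ, Gronwall's inequality makes χ follow the noiseless flow into a small ball about $\vartheta^*$ by time $t_0$. Strong convexity then keeps it there until time $e^N$. Near $\vartheta^*$, the order parameters are Lipschitz for the operator norm. Hence $\vartheta=\chi+n$ stays in $\mathcal R_c$. ∎

## E Nonlinear activations: proof of Theorem 4

For either dataset, let $\mathcal G_M$ be the event that $\|\vartheta\|\le M$ and $\|g(w_l\Phi_{l-1})\|\le M\sqrt N$ for all $l$. Take $|\nu|\le1\le\lambda$. For i.i.d. centred Gaussian weights of variance at most $1/(\lambda N)$ in each layer, and for large $M$,

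$$\Pr(\mathcal G_M^c)\le e^{-\psi(M)\lambda N},\qquad\psi(M)\to\infty.\tag{20}$$

Indeed, condition on $\Phi_{l-1}$ and fix unit vectors $x,x'$. The function $x^Tg(w_l\Phi_{l-1})x'$ is odd in $w_l$, hence centred, and it is $\|\Phi_{l-1}\|$-Lipschitz. Gaussian concentration, the net bound and induction on $l$ give (20).

The nonlinear outputs differ from the linear outputs at the same weights by

$$\nu\sum_lg(w_l\Phi_{l-1})^Tu_l.$$

On $\mathcal G_M$, the two values of $\beta\mathcal L$ are therefore at most $C_M\lambda N/\tau$, and they differ by at most $C_M|\nu|\lambda N/\tau$.

Suppose that a prior π satisfies, for some constants $M_1$ and $M_2$,

$$\pi(\mathcal G_{M_1})\ge\tfrac12,\qquad\pi(\mathcal G_{M_2}^c)\le e^{-(C_{M_1}/\tau+2)\lambda N}.\tag{21}$$

Then the linear and nonlinear posteriors both have density at most $2e^{C_{M_1}\lambda N/\tau}$ with respect to π. Both give $\mathcal G_{M_2}^c$ mass at most $e^{-\lambda N}$. So every event $S$ satisfies

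$$\mathbb P^\sigma(S)\le2e^{2C_{M_2}|\nu|\lambda N/\tau}\,\mathbb P^{\rm lin}(S)+e^{-\lambda N}.\tag{22}$$

Any fixed bound of the form $e^{-\xi\lambda N}$ thus passes to the nonlinear model, with a smaller ξ, once $|\nu|$ is small and λ is large.

The source prior satisfies (21), by (20). By Lemma 1 and (22), the event that $a\in[1/K,K]$ but the source is not δ-balanced has exponentially small probability.

For the target, first draw the source from its prior and the target from the coupled prior. The hidden target weights are then i.i.d. centred Gaussian with variance $(c^2+1-c)/(\lambda N)\le1/(\lambda N)$, so (20) applies. Replacing the source prior by the source posterior multiplies probabilities by at most $e^{C_\tau\lambda N}$. By Markov's inequality, the coupled prior satisfies (21) for suitable $M_1,M_2$, outside a source event of probability $e^{-\lambda N}$.

For the remaining sources satisfying (A), apply Theorem 1, with $\varepsilon/2$ in place of ε, to the linear target network with the same source weights. Then (22) gives all three assertions. ∎
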